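\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\def\dd{\mathrm{d}}
\def\ddt{\frac{\dd}{\dd t}}

\title{Understanding Eigenspace Alignment without Expanding Commutators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-contrastive self-supervised learning (SSL) trains a predictor on top of an encoder. For linear networks, Tian, Chen and Ganguli proved that a symmetric predictor $P$ aligns its eigenspaces with those of the feature correlation matrix $F$: the commutator $FP-PF$ obeys a linear equation, and decays exponentially when the coefficient matrix is uniformly positive definite. Why should nonlinear training dynamics give such an equation? We show that the \emph{product} $FP$ already satisfies it, up to a symmetric term. This proves the full theorem, with the same coefficient matrix and the same rate, from a four-term product rule, a transposition and one trace inequality. A separate argument shows that the commutator tends to zero even without positive definiteness, and that with weight decay the trained predictor approaches the square-root formula of \textbf{DirectPred}.
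\end{abstract}

\section{Introduction}
Non-contrastive SSL methods such as BYOL~\citep{byol} and SimSiam~\citep{simsiam} learn by predicting the features of one augmented view from those of another, and use no negative pairs. \citet{tian} analyzed them in a two-layer linear model. Their central result is the \emph{eigenspace alignment theorem} (their Theorem~3). It is their basis for reducing the matrix dynamics to scalar modes, and it motivates DirectPred, which computes the predictor from the eigen-decomposition of $F$.

The shortest proof of this theorem known to us is the original one. It expands the derivative of the commutator, regroups the terms, vectorizes the result, bounds the spectrum of a Kronecker sum and invokes a decay lemma. \citet{bao} takes the same vectorized route for the cosine loss, and \citet{phinet} follow these two works for a model with two predictors. \citet{ponce} rederive the other two theorems of \citet{tian}, on balancing and on collapse without stop-gradient, under fewer assumptions. Alignment has also been studied when the predictor is optimal~\citep{zhuo}, and it holds by construction when the predictor is set to a power of $F$~\citep{wang}. Neither setting involves the training dynamics of the predictor.

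In this paper, we differentiate the product of the two matrices instead of their commutator. Our findings are as follows.

\textbf{A simpler proof.} The predictor is damped by a polynomial in $F$, and $F$ is damped by a polynomial in the predictor. In the derivative of $FP$, both polynomials can therefore be moved to the outside. The alignment theorem is the skew-symmetric part of the resulting identity (Theorem~\ref{thm:align}). The complete proof is in Sec.~\ref{sm:align} of the Supplementary Material (SM), and it uses no other result of this or any other paper.

\textbf{Alignment without positive definiteness.} The spectral hypothesis of the theorem is needed only for its particular decay bound. The commutator tends to zero from every initialization, even with no weight decay (Theorem~\ref{thm:always}).

\textbf{The limiting predictor.} With weight decay, the distance from the predictor to a fixed multiple of $F^{1/2}$ decays exponentially (Theorem~\ref{thm:sqrt}).

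\section{Two-layer linear model}
\label{sec:model}
We recall the setting of \citet{tian}. The online and target networks are matrices $W,W_{\mathrm a}\in\mathbb R^{n\times m}$, and the predictor is $P\in\mathbb R^{n\times n}$ (their $W_p$). Given two views $x_1,x_2$ of a data point, $W$ and $P$ follow the gradient flow of
\[
\tfrac12\,\mathbb E\,\|PWx_1-\mathrm{StopGrad}(W_{\mathrm a}x_2)\|_2^2
\]
with weight decay $\eta\ge0$. The predictor has relative learning rate $\alpha_p>0$. They make three assumptions.

\begin{assumption}[Proportional target]
$W_{\mathrm a}(t)=\tau(t)W(t)$ for a continuous scalar function $\tau$. SimSiam is the case $\tau\equiv1$.
\end{assumption}

\begin{assumption}[Isotropy]
$\mathbb E[x_1x_2^\top]=I$ and $\mathbb E[x_1x_1^\top]=cI$, where $c:=1+\sigma^2$ and $\sigma^2$ is the augmentation variance.
\end{assumption}

\begin{assumption}[Symmetric predictor]
$P(0)$ is symmetric, and the velocity of $P$ is replaced by its symmetric part.
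\end{assumption}

The feature correlation matrix is then $F:=WW^\top$, which is symmetric and positive semi-definite (PSD). With $\{X,Y\}:=XY+YX$, the alignment theorem concerns the system
\begin{equation}
\label{eq:flow}
\begin{aligned}
\dot P&=-\frac{\alpha_pc}{2}\{P,F\}+\alpha_p\tau F-\eta P,\\
\dot F&=-c\{P^2,F\}+\tau\{P,F\}-2\eta F.
\end{aligned}
\end{equation}
Throughout, $(P,F)$ is a solution on $t\ge0$, and $L:=[F,P]=FP-PF$ is its commutator. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

\section{How the eigenspaces align}

\subsection{Dynamics of the product of the correlation matrix and the predictor}
\label{sec:align}

\begin{theorem}[Eigenspace alignment; Theorem 3 of \citealp{tian}]
\label{thm:align}
Along Eqn.~\ref{eq:flow},
\begin{equation}
\label{eq:L}
\dot L=-KL-LK,\qquad\text{where}\quad
K:=c\Big(\frac{\alpha_p}{2}F+P^2\Big)-\tau P+\frac32\eta I.
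\end{equation}
If $\lambda_0:=\inf_{t\ge0}\lambda_{\min}[K(t)]>0$, then
\begin{equation}
\label{eq:decay}
\|L(t)\|_F\le e^{-2\lambda_0t}\|L(0)\|_F\to0.
\end{equation}
\end{theorem}

The theorem is a consequence of the identity (see SM for the proof)
\begin{equation}
\label{eq:product}
\ddt(FP)=-K(FP)-(FP)K+\alpha_p\tau F^2.
\end{equation}
The last term is symmetric, so it has no effect on $L=FP-(FP)^\top$.

\textbf{Why the commutator measures alignment.} Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $F$, with eigenvalues $s_1,\dots,s_n$. Then $u_i^\top Lu_j=(s_i-s_j)\,u_i^\top Pu_j$. Thus Eqn.~\ref{eq:decay} bounds the coupling that $P$ creates between directions with separated eigenvalues. When $L=0$, the predictor preserves each eigenspace of $F$, and diagonalizing it within each one gives a common eigenbasis.

\textbf{Comparison with the original proof.} Substituting Eqn.~\ref{eq:flow} into $\dot L$ produces eighteen monomials, which \citet{tian} regroup into two commutator identities. The matrix $K$ appears at the end of that calculation. Here $K$ is read off from Eqn.~\ref{eq:flow} at the start, as the sum of the two damping matrices. There are then four products to handle, and the only manipulation is to swap two pairs of commuting factors. For the decay we keep their Lyapunov function, the squared norm. Applying it directly to $L$ removes the vectorization, the Kronecker sum and the separate lemma.

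\subsection{Alignment without positive definiteness}
\label{sec:always}
The hypothesis $\lambda_0>0$ can fail in ordinary situations. For example, take $\tau\equiv1$, $P(0)=I/(3c)$ and $F(0)=P(0)^2/\alpha_p$. Then $K(0)=\frac32\big(\eta-\frac1{9c}\big)I$, so for $\eta<1/(9c)$ the hypothesis fails at this initialization and at all nearby ones. To cover such cases, consider the \emph{imbalance}
\[
D:=\alpha_pF-P^2,\qquad \delta:=\|D(0)\|_F.
\]

\begin{theorem}[Misalignment dissipates the imbalance]
\label{thm:always}
Along Eqn.~\ref{eq:flow}, for every $t\ge0$,
\begin{equation}
\label{eq:budget}
e^{4\eta t}\|D(t)\|_F^2+c\alpha_p^2\int_0^te^{4\eta s}\|L(s)\|_F^2\,\dd s=\delta^2.
\end{equation}
If $\tau$ is bounded, then $P$ and $F$ are bounded and $e^{2\eta t}\|L(t)\|_F\to0$. In particular $L(t)\to0$, even when $\eta=0$.
\end{theorem}

The imbalance is a familiar conserved quantity of linear networks~\citep{arora,du}. For the flow \emph{without} symmetrization, Theorem~1 of \citet{tian} says that $e^{2\eta t}(\alpha_pF-P^\top P)$ is constant. Eqn.~\ref{eq:budget} shows that symmetrization turns this into a dissipation law, with the loss measured exactly by the commutator. The supplement of \citet{tian} reports simulations with constant $\tau$ in which the commutator grows. By Theorem~\ref{thm:always}, any such growth of the exact flow is transient.

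\section{Square-root predictor}
\label{sec:sqrt}
Without its regularization term, DirectPred sets the predictor to $F^{1/2}$. \citet{tian} arrive at this choice through the scalar dynamics that hold once $L=0$. The next result justifies it for the matrix dynamics, starting from unaligned weights.

\begin{theorem}[Gradient training approaches DirectPred]
\label{thm:sqrt}
If $\tau(t)\ge0$ for all $t$, then along Eqn.~\ref{eq:flow},
\begin{equation}
\label{eq:sqrt}
\big\|P(t)-\sqrt{\alpha_p}\,F(t)^{1/2}\big\|_2\le e^{-\eta t}\big(\sqrt\delta+2\|P(0)\|_F\big).
\end{equation}
\end{theorem}

For $\eta>0$, the trained predictor and the DirectPred formula therefore agree asymptotically, up to the factor $\sqrt{\alpha_p}$. The bound requires no eigenvalue gap and no condition on $K$.

\section{Discussion}
\textbf{Summary.} The alignment theorem holds because each of $F$ and $P$ is damped by a matrix that commutes with the other. This makes the dynamics of their product easy to compute, and the theorem follows by taking the skew-symmetric part. Tracking the imbalance in addition gives convergence without the spectral hypothesis and identifies the limiting predictor.

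\textbf{Scope.} Like the original theorem, our results concern the symmetrized flow with isotropic data. They do not exclude collapse, since $P=F=0$ is itself aligned. We leave open whether a similar product identity is useful for non-symmetric predictors.

\appendix
\setcounter{theorem}{0}

\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

\section{Section~\ref{sec:align}}
\label{sm:align}

\begin{theorem}[Eigenspace alignment]
Along Eqn.~\ref{eq:flow}, $\dot L=-KL-LK$ with $K$ as in Eqn.~\ref{eq:L}. If $\lambda_0:=\inf_{t\ge0}\lambda_{\min}[K(t)]>0$, then $\|L(t)\|_F\le e^{-2\lambda_0t}\|L(0)\|_F\to0$.
\end{theorem}

\begin{proof}
Put $A:=\frac12(\alpha_pcF+\eta I)$ and $B:=cP^2-\tau P+\eta I$. Then $K=A+B$, and Eqn.~\ref{eq:flow} reads
\[
\dot F=-BF-FB,\qquad \dot P=-AP-PA+\alpha_p\tau F.
\]
Since $BP=PB$ and $FA=AF$,
\[
\ddt(FP)=-BFP-FBP-FAP-FPA+\alpha_p\tau F^2=-K(FP)-(FP)K+\alpha_p\tau F^2.
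\]
As $F$, $P$ and $K$ are symmetric, subtracting the transpose gives $\dot L=-KL-LK$. Hence, using $K\succeq\lambda_0I$,
\[
\ddt\|L\|_F^2=-2\tr(L^\top KL)-2\tr(LKL^\top)\le-4\lambda_0\|L\|_F^2,
\]
so $e^{4\lambda_0t}\|L(t)\|_F^2$ is nonincreasing.
\end{proof}

\textbf{Remark.} The form of the polynomials $A$ and $B$ plays no role. For instance, if the predictor and the online network have different weight decays $\eta_p$ and $\eta_s$, the same proof applies with $\frac32\eta$ replaced by $\frac12\eta_p+\eta_s$ in $K$.

\section{Section~\ref{sec:always}}

\begin{theorem}[Misalignment dissipates the imbalance]
Eqn.~\ref{eq:budget} holds along Eqn.~\ref{eq:flow}. If $\tau$ is bounded, then $P$ and $F$ are bounded and $e^{2\eta t}\|L(t)\|_F\to0$.
\end{theorem}

\begin{proof}
\emph{Dissipation.} By Eqn.~\ref{eq:flow},
\[
\ddt P^2=-\frac{\alpha_pc}{2}\big(P^2F+2PFP+FP^2\big)+\alpha_p\tau\{P,F\}-2\eta P^2.
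\]
Subtracting this from $\alpha_p\dot F$ cancels the terms in $\tau$ and leaves
\[
\dot D=-\frac{\alpha_pc}{2}\big(P^2F-2PFP+FP^2\big)-2\eta D=-\frac{\alpha_pc}{2}[L,P]-2\eta D.
\]
We have $[P,D]=-\alpha_pL=\alpha_pL^\top$, so $\tr(D[L,P])=\tr([P,D]L)=\alpha_p\|L\|_F^2$. Therefore
\[
\ddt\|D\|_F^2=-c\alpha_p^2\|L\|_F^2-4\eta\|D\|_F^2.
\]
Multiplying by $e^{4\eta t}$ and integrating gives Eqn.~\ref{eq:budget}. In particular $\|D(t)\|_F\le\delta e^{-2\eta t}\le\delta$.

\emph{Boundedness.} Let $T:=\sup_t|\tau(t)|$ and $r:=\|P\|_F$. Substituting $\alpha_pF=P^2+D$ into $\tr(P\dot P)$ gives
\begin{align*}
\frac12\ddt r^2&=-c\tr(P^4)-c\tr(P^2D)+\tau\tr(P^3)+\tau\tr(PD)-\eta r^2\\
&\le-\frac cn r^4+c\delta r^2+Tr^3+T\delta r,
\end{align*}
by the Cauchy--Schwarz inequality and $\|P^2\|_F\le r^2$. The right side is negative for all $r$ above some constant $r_0$, so $r(t)\le\max(r(0),r_0)$. Thus $P$ is bounded, and so are $F=(P^2+D)/\alpha_p$ and $K$.

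\emph{Convergence.} By Eqn.~\ref{eq:budget}, the function $g(t):=e^{4\eta t}\|L(t)\|_F^2$ is integrable on $[0,\infty)$. By Eqn.~\ref{eq:L},
\[
|\dot g|\le4\big(\eta+\sup\nolimits_t\|K(t)\|_2\big)\,g,
\]
so $\dot g$ is integrable too. Hence $g$ has a limit, and the limit is $0$ because $g$ is integrable.
\end{proof}

\textbf{Remark.} The trace identity in the first step is the standard one for double-bracket flows~\citep{brockett}. The idea of expressing a commutator through the imbalance also appears in a two-layer linear example of \citet{nystrom}, where the imbalance is conserved.

\section{Section~\ref{sec:sqrt}}

\begin{theorem}[Gradient training approaches DirectPred]
If $\tau(t)\ge0$ for all $t$, then Eqn.~\ref{eq:sqrt} holds along Eqn.~\ref{eq:flow}.
\end{theorem}

\begin{proof}
\emph{The negative part of $P$ decays.} Let $N$ be obtained from $P$ by replacing each eigenvalue $x$ with $\max(-x,0)$. Then $N$ and $P+N$ are PSD, and $NP=PN=-N^2$.

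For any $C^1$ function $\phi$ we have $\ddt\tr\phi(P)=\tr(\phi'(P)\dot P)$. For polynomials this is cyclicity of the trace. The general case follows in integrated form, by approximating $\phi$ and $\phi'$ uniformly on a compact interval by a polynomial and its derivative. Taking $\phi(x)=\frac12\max(-x,0)^2$ gives
\[
\frac12\ddt\|N\|_F^2=-\tr(N\dot P)=-\alpha_pc\tr(N^2F)-\alpha_p\tau\tr(NF)-\eta\|N\|_F^2\le-\eta\|N\|_F^2,
\]
since $N$ and $F$ are PSD and $\tau\ge0$. Hence $\|N(t)\|_F\le e^{-\eta t}\|P(0)\|_F$.

\emph{Taking the square root.} Fix $t$ and put $R:=(\alpha_pF)^{1/2}$. Let $v$ be a unit eigenvector of $P-R$, with eigenvalue $\mu$. Write $p:=v^\top Pv$ and $q:=v^\top Rv\ge0$, so that $\mu=p-q$. From $-D=P(P-R)+(P-R)R$ we get
\[
-v^\top Dv=\mu(p+q)=p^2-q^2.
\]
By Eqn.~\ref{eq:budget}, it follows that $(|p|-q)^2\le|p^2-q^2|\le\delta e^{-2\eta t}$. Also $|p|-p\le2v^\top Nv\le2\|N\|_F$. Together these give
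\[
|\mu|\le\big||p|-q\big|+(|p|-p)\le e^{-\eta t}\big(\sqrt\delta+2\|P(0)\|_F\big).
\]
This bounds every eigenvalue of the symmetric matrix $P-R$, and so its spectral norm.
\end{proof}

\textbf{Remark.} The second step adapts the classical inequality $\|X-Y\|_2^2\le\|X^2-Y^2\|_2$ for PSD matrices~\citep[Chapter~X]{bhatia}, and its well-known eigenvector proof, to a matrix with a small negative part.

\end{document}
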